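# Derivative approximation by two-layer ReLU$^k$ networks: optimal error bounds in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**
Li, Lu, Mathé and Pereverzev showed that Tikhonov regularization over two-layer ReLU$^k$ networks recovers a Barron function in $H^m$ with accuracy $\delta^{1-m/k}$, where $\delta$ is the noise level in $L^2$. We prove that the same minimizer has accuracy $\delta^{1-m/(k+1/2)}$, and that on the unit cube the constant is independent of the dimension. More generally, we determine the smallest possible worst-case error on the cube in $W^{m,p}$, for all $0\le m\le k$, all $1\le p\le\infty$ and all dimensions, up to factors depending on $k$ alone. One Tikhonov minimizer attains it in all these norms at once. The same powers of $\delta$ are optimal on every bounded Lipschitz domain.

**Mathematics Subject Classification** 41A25 · 46E35 · 65D25 · 65J20

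## 1 Introduction

Suppose that a function $f$ on a bounded domain $\Omega\subset\mathbb R^d$ is known only through data $f^\delta\in L^2(\Omega)$ with

$$\|f-f^\delta\|_{L^2(\Omega)}\le\delta. \tag{1}$$

Recovering its derivatives is an ill-posed problem and calls for regularization [4]. Li, Lu, Mathé and Pereverzev [7] proposed to search the set $\mathcal F_n$ of two-layer networks

$$g(x)=\frac1n\sum_{i=1}^n a_i(b_i\cdot x+c_i)_+^k,\qquad a_i,c_i\in\mathbb R,\quad b_i\in\mathbb R^d,$$

with an integer $k\ge1$, for a minimizer $f^\delta_{n,\lambda}$ of

$$J_\lambda(g)=\|g-f^\delta\|_{L^2(\Omega)}^2+\lambda\mathcal R(g),\qquad \mathcal R(g)=\Big(\frac1n\sum_{i=1}^n|a_i|(|b_i|_1+|c_i|)^k\Big)^2. \tag{2}$$

They assume that $f$ lies in the extended Barron space $B_1^k$, which builds on [2, 3]. If $r_n$ is an $L^2$ approximation rate and $\sqrt\lambda\asymp\delta+r_n$, their main result [7, Thm. 12, Cor. 13] reads

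$$\|f-f^\delta_{n,\lambda}\|_{H^m(\Omega)}\lesssim(\delta+r_n)^{1-m/k},\qquad 0\le m\le k. \tag{3}$$

It is proved by interpolation between $L^2$ and $H^k$, and it gives no convergence for $m=k$.

Li and Lu [6] continued this analysis on the unit cube, with attention to the dimension. Their constant in the embedding $B_1^k\subset H^m$ grows like $d^{m/2}$, and they regard an influence of $d$ on derivative approximation as unavoidable. Spectral Barron spaces and other activation functions are treated in [9] and [10], respectively. For exact data the optimal approximation exponent is due to Siegel and Xu [16], and Siegel [15] extended it to uniform approximation of derivatives. Their constants depend on $d$. Li and Wang [8, Cor. 2.4] give the embedding into $W^{s,p}$ for $s<k+1/p$. Inserted in the argument of [7], it would yield every exponent below $1-m/(k+1/2)$ in (3), again with a constant depending on $d$.

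Here we determine the best possible accuracy as a function of both $\delta$ and $d$. For an integer $0\le m\le k$ and $1\le p\le\infty$ let

$$q_m=\frac{2(k+1)}{k+1+m},\qquad p_m=\frac{2k}{k-m},\qquad \gamma=\Big(k-m-\frac{2k}p\Big)_+,$$

where $p_k=\infty$, and

$$\theta=\begin{cases}\dfrac{k+1-m}{k+1},&1\le p\le q_m,\\[2mm] \dfrac{k-m+1/p}{k+1/2},&q_m\le p\le p_m,\\[2mm] \dfrac{k-m+d/p}{k+d/2},&p_m\le p\le\infty.\end{cases} \tag{4}$$

In each case $\theta$ is the smallest of the three expressions. Define

$$\Phi_{m,p}(\varepsilon)=\varepsilon^\theta\Big(1+\frac{\min\{d,\log(1/\varepsilon)\}}p\Big)^{-\gamma},\qquad 0<\varepsilon\le1, \tag{5}$$

and $\Phi_{m,p}(\varepsilon)=1$ for $\varepsilon>1$. For $\Omega=(0,1)^d$ and $\|f\|_{B_1^k}\le1$ we prove that

$$\|f-f^\delta_{n,\lambda}\|_{W^{m,p}}\le C(k)\,\Phi_{m,p}(\sqrt\lambda)\qquad\text{for}\quad\sqrt\lambda=\delta+n^{-\frac12-\frac{2k+1}{2d}}.$$

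We also prove that no method has worst-case error below $C(k)^{-1}\Phi_{m,p}(\delta)$. Since $\Phi_{m,2}(\delta)=\delta^{1-m/(k+1/2)}$, this improves the exponent in (3) for every $m\ge1$ and removes the dimension from the constant.

On a fixed domain, the power $\theta$ can be derived from the classical Gagliardo–Nirenberg inequalities [13] and the fact, also used in [8], that the derivatives of order $k+1$ of a Barron function are measures. Most of our work goes into uniformity in $d$ and into the second factor in (5).

Sect. 2 contains the interpolation and approximation results, which are applied to the scheme (2) in Sect. 3. The examples in Sect. 4 provide the lower bounds.

## 2 Interpolation and approximation in extended Barron spaces

Unless stated otherwise, the domain is $Q=(0,1)^d$, and $C$ denotes positive constants that depend only on $k$.

### 2.1 Barron norms and Sobolev norms

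For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, sum and maximum norms. Matrices carry the Frobenius norm. We write $\|\cdot\|_p$ for the $L^p$ norm, put $D^mf=(\partial^\alpha f)_{|\alpha|=m}$, and use

$$\|f\|_{W^{m,p}}=\Big\|\Big(\sum_{|\alpha|\le m}|\partial^\alpha f|^2\Big)^{1/2}\Big\|_p .$$

For $p=2$ this is the $H^m$ norm of [6, 7]. Let $\mathbb S=\{(b,c):|b|_1+|c|=1\}$. By [7, Lemma 2], the norm of $B_1^k$ is

$$\|f\|_B=\inf\Big\{|\mu|(\mathbb S):\ f(x)=\int_{\mathbb S}(b\cdot x+c)_+^k\,d\mu(b,c)\ \text{on the domain}\Big\},$$

where $\mu$ runs over finite signed measures. In particular, $\|g\|_B^2\le\mathcal R(g)$ for $g\in\mathcal F_n$.

The interpolation inequality will use the Barron norm only through the quantity

$$[u]=\sum_{|\alpha|\le k}\|\partial^\alpha u\|_\infty+\|D^{k+1}u\|_1,\qquad u\in C^\infty(\overline Q).$$

**Lemma 1** *Every $f\in B_1^k$ is a uniform limit of smooth functions $f_\eta$ with $[f_\eta]\le C\|f\|_B$. The same holds on any bounded domain $\Omega$, with a constant depending also on $\Omega$.*

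*Proof* Let $\phi_\eta$ be a smooth probability density supported in $[-\eta,\eta]$, $\eta\le1$, and put $\sigma_\eta=(\cdot)_+^k*\phi_\eta$. Choose a representing measure of mass at most $2\|f\|_B$ and let $f_\eta=\int\sigma_\eta(b\cdot x+c)\,d\mu$. Then $f_\eta\to f$ uniformly as $\eta\to0$. It suffices to bound $[u]$ for $u=\sigma_\eta(b\cdot x+c)$ with $(b,c)\in\mathbb S$.

We have $|b\cdot x+c|\le1$ and $\sum_{|\alpha|=j}|b^\alpha|\le|b|_1^j\le1$. This bounds the sum in $[u]$. Next, $\sigma_\eta^{(k+1)}=k!\,\phi_\eta$. For $b\ne0$ we integrate first in a variable whose coefficient has the largest modulus, and obtain

$$\|D^{k+1}u\|_1\le k!\,|b|^{k+1}\int_Q\phi_\eta(b\cdot x+c)\,dx\le k!\,\frac{|b|^{k+1}}{|b|_\infty}\le k!.$$

The last step uses $|b|^{k+1}\le|b|^2\le|b|_1|b|_\infty$. For general $\Omega$, perform the same computation on a cube containing it. □

### 2.2 Gagliardo–Nirenberg inequalities without dimensional constants

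Fix $m\ge1$. Let $E_j$, $j\ge0$, be the operator that averages over each dyadic subcube of $Q$ of side $2^{-j}$. Consider the probability densities

$$w_i(t)=\frac{(2i+1)!}{(i!)^2}\,t^i(1-t)^i,\qquad w_\alpha(y)=\prod_{l=1}^dw_{\alpha_l}(y_l).$$

For a field $G=(G_\alpha)_{|\alpha|=m}$, define $P_jG$ on the dyadic cube $z+2^{-j}Q$ by

$$(P_jG)_\alpha=\int_QG_\alpha(z+2^{-j}y)\,w_\alpha(y)\,dy .$$

**Lemma 2** *We have $P_jE_j=E_j$ and $|P_jG|\le\kappa E_j|G|$ with $\kappa=\kappa(m)$. For smooth $G$ and $u$, and $1\le r<\infty$,*

$$\|G-P_jG\|_r\le C(m,r)\,2^{-j}\|\nabla G\|_r, \tag{6}$$

$$\sum_{j\ge0}4^{-jm}\|P_jD^mu\|_2^2\le C(m)\|u\|_2^2. \tag{7}$$

*Proof* The identity holds because each $w_\alpha$ has integral one. At most $m$ factors of $w_\alpha$ differ from $1$, so $0\le w_\alpha\le\kappa(m)$. Jensen's inequality then gives the pointwise bound.

For (6) we use the Maurey–Pisier inequality [14, Thm. 2.2]. If $F$ is a smooth vector-valued Lipschitz map and $X,Y$ are independent standard Gaussian vectors in $\mathbb R^d$, then

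$$\mathbb E|F(X)-\mathbb EF(X)|^r\le(\pi/2)^r\,\mathbb E|\nabla F(X)Y|^r\le C(r)\,\mathbb E|\nabla F(X)|^r.$$

The second inequality follows from Jensen's inequality for $r\le2$ and from Minkowski's inequality for $r\ge2$. Take for $F$ the composition of $G$ with the normal distribution function in each variable. That function has derivative at most one, so $\|G-E_0G\|_r\le C(r)\|\nabla G\|_r$. Rescaling and summing over the dyadic cubes gives $\|G-E_jG\|_r\le C(r)2^{-j}\|\nabla G\|_r$. Now (6) follows from $G-P_jG=(I-P_j)(G-E_jG)$.

For (7), let $\ell_\alpha$ be the orthonormal tensor Legendre polynomials on $Q$. By Rodrigues' formula and integration by parts, $P_jD^mu=S_ju$, where on $z+2^{-j}Q$

$$(S_ju)_\alpha=2^{jm}c_\alpha\int_Qu(z+2^{-j}y)\,\ell_\alpha(y)\,dy,\qquad c_\alpha=\prod_{l=1}^d\frac{(2\alpha_l+1)!}{\alpha_l!\sqrt{2\alpha_l+1}}\le C(m).$$

Bessel's inequality gives $\|S_jv\|_2\le C(m)2^{jm}\|v\|_2$ for all $v\in L^2(Q)$.

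Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of total degree at most $m$ on each cube of level $j$. Put $\Pi_{-1}=0$ and $u_i=(\Pi_i-\Pi_{i-1})u$. The $u_i$ are mutually orthogonal, and $S_ju=S_j\Pi_ju$. For $i\le j$, both $S_ju_i$ and $S_iu_i$ equal the piecewise constant field obtained by applying $D^m$ to $u_i$ on each cube. Hence

$$2^{-jm}\|S_ju\|_2\le C(m)\sum_{i\le j}2^{-(j-i)m}\|u_i\|_2 .$$

Young's inequality for sequences proves (7). □

The next proof adapts the truncation argument of Ledoux [5], with $P_j$ in place of the heat semigroup.

**Proposition 3** *Let $m\ge1$, $1\le r<\infty$, $r\ne2$, and $\frac{m+1}p=\frac12+\frac mr$. For all $u\in C^\infty(\overline Q)$,*

$$\|D^mu\|_p\le C(m,r)\Big(\|u\|_2^{\frac1{m+1}}\|D^{m+1}u\|_r^{\frac m{m+1}}+\|u\|_2\Big).$$

*Proof* Constants in this proof depend on $m$ and $r$. Note that $p>1$ and $p\ne r$. By (7), the constant field $D^m\Pi_0u=P_0D^mu$ has length at most $C\|u\|_2$. After replacing $u$ by $u-\Pi_0u$, we may therefore assume that $G=D^mu$ satisfies $P_0G=0$.

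Let $\Lambda>1$. Choose a smooth function $0\le\chi\le1$ that is supported in $[1/2,2\Lambda]$ and equals one on $[1,\Lambda]$. For $t>0$ put

$$G_t=\chi(|G|/t)\,G,\qquad H_t=|G|\,\mathbf 1_{\{|G|>\Lambda t\}}.$$

Then $|G-G_t|\le t+H_t$. Also $|\nabla G_t|\le C_\Lambda|\nabla G|\mathbf 1_{\{t/2\le|G|\le2\Lambda t\}}$, so that

$$\int_0^\infty\|\nabla G_t\|_r^r\,\frac{dt}t\le C_\Lambda\|\nabla G\|_r^r. \tag{8}$$

From $G=(I-P_j)(G-G_t)+(G_t-P_jG_t)+P_jG$ we get

$$|G|\le(1+\kappa)t+(H_t+\kappa E_jH_t)+|G_t-P_jG_t|+|P_jG|.$$

By Chebyshev's inequality and (6), for every $j\ge0$,

$$|\{|G|>(\kappa+4)t\}|\le\frac{1+\kappa}t\|H_t\|_1+\frac{C2^{-jr}}{t^r}\|\nabla G_t\|_r^r+\frac1{t^2}\|P_jG\|_2^2. \tag{9}$$

Given $\eta>0$, let $h(t)=\eta t^{1-p/r}$, and let $j=j(t)$ be the least integer $j\ge0$ with $2^{-j}\le h(t)$. We multiply (9) by $pt^{p-1}$ and integrate over $t>0$.

The left side becomes $(\kappa+4)^{-p}\|G\|_p^p$. The first term on the right becomes $(1+\kappa)\frac p{p-1}\Lambda^{1-p}\|G\|_p^p$, and we fix $\Lambda$ so large that this is at most half of the left side. By (8), the second term contributes at most $C\eta^r\|\nabla G\|_r^r$.

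The third term vanishes when $j(t)=0$. When $j(t)=j\ge1$, the relation between $p$ and $r$ gives

$$t^{p-2}=\eta^{-2m}h(t)^{2m}\le C\eta^{-2m}4^{-jm}.$$

The set of such $t$ has measure $r\log2/|r-p|$ with respect to $dt/t$. By (7), the third term thus contributes at most $C\eta^{-2m}\|u\|_2^2$. Altogether,

$$\|G\|_p^p\le C\big(\eta^r\|\nabla G\|_r^r+\eta^{-2m}\|u\|_2^2\big).$$

It remains to optimize in $\eta$, using $p=2r(m+1)/(r+2m)$ and $|\nabla G|^2\le(m+1)|D^{m+1}u|^2$. □

We apply this to functions satisfying

$$u\in C^\infty(\overline Q),\qquad [u]\le1,\qquad\|u\|_2\le\varepsilon,\qquad 0<\varepsilon\le1. \tag{10}$$

**Corollary 4** *Under (10), for $0\le m\le k$,*

$$\|D^mu\|_{q_m}\le C\varepsilon^{1-\frac m{k+1}},\qquad\|D^mu\|_{p_m}\le C\varepsilon^{1-\frac mk}.$$

*Proof* Both bounds are trivial for $m=0$. The first also holds for $m=k+1$, with $q_{k+1}=1$. Since $(m+1)/q_m=1/2+m/q_{m+1}$, Proposition 3 gives it successively for $m=k,\dots,1$.

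The second bound is trivial for $m=k$. Let $m=k-1\ge1$ and $G=D^{k-1}u$. By (10), $|G|\le1$ and $|G(x)-G(y)|\le k|x-y|_\infty$. Hence $|G-P_jG|\le A2^{-j}$ with $A=(1+\kappa)k$, and

$$|\{|G|>2A2^{-j}\}|\le4^j\|P_jG\|_2^2 .$$

Summing over these level sets and using (7), we find

$$\int_Q|G|^{2k}\le C\sum_{j\ge0}4^{-j(k-1)}\|P_jG\|_2^2\le C\varepsilon^2.$$

This is the claim for $m=k-1$. Proposition 3 with $r=p_{m+1}$ then gives it for $m=k-2,\dots,1$. □

### 2.3 The interpolation inequality

For $p>p_m$ we need to know how fast the level sets of $D^mu$ shrink. We use the following form of the Brunn–Minkowski inequality, due to McCann [12, Sect. 2]. Let $X$ be uniformly distributed on a nonempty open set $U\subset Q$. There is a map $T$ such that $T(X)$ is uniformly distributed on $Q$ and, for $0\le\tau\le1$, the vector $(1-\tau)X+\tau T(X)$ has a density $\varrho_\tau$ with

$$\|\varrho_\tau\|_\infty\le\big((1-\tau)|U|^{1/d}+\tau\big)^{-d}. \tag{11}$$

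This expresses the concavity of $\tau\mapsto\|\varrho_\tau\|_\infty^{-1/d}$ along the displacement interpolation.

**Lemma 5** *Assume (10), and let $\nu=k-m\ge1$. Put $V(t)=|\{|D^mu|>t\}|$, $K=2(2k)^k$ and $\beta=2^{-k-1}$. If $t=Ks^\nu$ with $s>0$, and $V(t)>0$, then $s<1/k$ and*

$$V(\beta t)\ge\frac1k\big((1-s)V(t)^{1/d}+s\big)^d. \tag{12}$$

*Proof* Let $G=D^mu$. Since $|G|\le1$, we have $t<1$ and hence $s<1/k$. For $x,y\in Q$, the $\nu$th derivative of $\tau\mapsto G(x+\tau(y-x))$ on $[0,1]$ has length at most

$$\sum_{|\alpha|=m,\ |\alpha'|=\nu}\frac{\nu!}{\alpha'!}\|\partial^{\alpha+\alpha'}u\|_\infty\le k!\,2^k\le K/2 .$$

Its $\nu$th difference with step $s$ therefore has length at most $t/2$. Consequently,

$$|G(x)|\le t/2+2^\nu\max_{1\le j\le\nu}|G(x+js(y-x))|.$$

Take $U=\{|G|>t\}$, $x=X$ and $y=T(X)$. Almost surely, one of the $\nu$ points $(1-js)X+jsT(X)$ lies in $\{|G|>\beta t\}$. The right side of (11) is nonincreasing in $\tau$. A union bound gives

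$$1\le\nu\,V(\beta t)\big((1-s)V(t)^{1/d}+s\big)^{-d},$$

which proves (12). □

**Theorem 6** *Let $M,\varepsilon>0$, $\|f\|_B\le M$ and $\|f\|_2\le\varepsilon M$. For all $0\le m\le k$ and $1\le p\le\infty$,*

$$\|f\|_{W^{m,p}}\le CM\,\Phi_{m,p}(\varepsilon).$$

*Proof* We have $\Phi_{j,p}\le\Phi_{m,p}$ for $j\le m$. By Lemma 1, scaling and weak lower semicontinuity, it suffices to show that (10) implies

$$\|G\|_p\le C\Phi_{m,p}(\varepsilon),\qquad G=D^mu. \tag{13}$$

*Step 1: $p\le p_m$.* Here $\gamma=0$. For $p\le q_m$ use $\|G\|_p\le\|G\|_{q_m}$ and Corollary 4. On $[q_m,p_m]$ the exponent $\theta$ is affine in $1/p$, with end values $1-m/(k+1)$ and $1-m/k$. So (13) follows from Corollary 4 and Hölder's inequality.

*Step 2: the power of $\varepsilon$ for $p>p_m$.* Now $\nu=k-m\ge1$. With $h=\varepsilon^{2/(2k+d)}$ we have

$$\gamma=\nu(1-p_m/p),\qquad\varepsilon^\theta=\varepsilon^{2/p}h^\gamma. \tag{14}$$

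Corollary 4 gives $\|G\|_{p_m}^{p_m}\le C\varepsilon^2$. Thus there is $C_0=C_0(k)$ such that, for $t=Ks^\nu$,

$$V(t)\le V(\beta t)\le C_0\varepsilon^2s^{-2k}. \tag{15}$$

If $V(t)>0$, then (12) and (15) give $s^{2k+d}\le kC_0\varepsilon^2$, and so $s\le Ch$. Hence $\|G\|_\infty\le Ch^\nu$ and

$$\|G\|_p\le\|G\|_{p_m}^{p_m/p}\|G\|_\infty^{1-p_m/p}\le C\varepsilon^\theta .$$

*Step 3: the second factor in (5).* Let $L=\min\{d,\log(1/\varepsilon)\}$ and $A=6(2k+1)$. Fix $L_0=L_0(k)\ge A$ such that $C_0x^{2k}\le e^{x/2}$ for $x\ge L_0$. If $L\le L_0p$, Step 2 already proves (13). We may therefore assume $d\ge L>L_0p$.

Put $s_0=Aph/L$ and $t_0=Ks_0^\nu$. Let $t\ge t_0$ with $V(t)>0$. By (15),

$$V(t)\le C_0h^dL^{2k}\le h^de^{L/2}.$$

Since $d\ge2k$, we also have $h\le\varepsilon^{1/d}\le e^{-L/d}$. Using $L\le d$, we obtain

$$h\big(V(t)^{-1/d}-1\big)\ge e^{-L/(2d)}-e^{-L/d}\ge\frac L{6d}.$$

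Insert this in (12). Since $s\ge s_0$ and $1+y\ge2^y$ on $[0,1]$,

$$\frac{V(\beta t)}{V(t)}\ge\frac1k\Big(1+\frac{(2k+1)p}d\Big)^d\ge\frac{2^{(2k+1)p}}k\ge2\beta^{-p}.$$

Thus $V(t)\le\frac12\beta^pV(\beta t)$ for all $t\ge t_0$. Splitting the integral at $t_0$ yields

$$\|G\|_p^p=\int_0^\infty pt^{p-1}V(t)\,dt\le\frac p{p_m}\,t_0^{p-p_m}\|G\|_{p_m}^{p_m}+\frac12\|G\|_p^p.$$

As $p^{1/p}$ is bounded, we conclude from (14) that

$$\|G\|_p\le C\varepsilon^{2/p}s_0^\gamma\le C\varepsilon^\theta(p/L)^\gamma .$$

This proves (13), because $L\ge p$. □

### 2.4 Approximation by finite networks

From now on,

$$r_n=n^{-\frac12-\frac{2k+1}{2d}}.$$

This is the rate of [16], and we need it with a constant independent of $d$. Matching moments within small groups of neurons is an idea from [11, 15]. The choice of a good direction in a large subspace is in the spirit of iterated rounding, see [1].

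**Theorem 7** *For $f\in B_1^k$ and $n\ge1$ there is $f_n\in\mathcal F_n$ with*

$$\mathcal R(f_n)\le\|f\|_B^2,\qquad\|f-f_n\|_2\le Cr_n\|f\|_B .$$

*Proof* Let $\|f\|_B=1$. The networks in $\mathcal F_n$ with $\mathcal R\le1$ form a compact subset of $L^2$. By approximation we may therefore assume that $f=\sum_{i=1}^Ny_i^0g_i$ is a convex combination of functions $g_i=\pm(z_i)_+^k$, where $z_i=b_i\cdot x+c_i$ and $(b_i,c_i)\in\mathbb S$. By repeating terms we arrange that $y_i^0\le2/n$.

Let $A=A(k)$ be a large constant. If $n\le A^d$, independent sampling of $n$ terms gives an error at most $n^{-1/2}\le A^{k+1/2}r_n$. So assume $n>A^d$, and put $\eta=An^{-1/d}/8<1/8$.

*Step 1: grouping.* Put two indices in the same group if all of the following hold:

- the signs in $g_i=\pm(z_i)_+^k$ agree, and so do the signs of $c_i$, counting zero as positive;
- the vectors $b_i$ lie in the same cube of a grid with mesh $\eta/d$;
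- the means $\int_Qz_i$ lie in the same interval of a grid with mesh $\eta/d$.

The grid cubes that occur lie in $\{|b|_1\le2\}$, which has volume $4^d/d!$. Their number is thus at most $(4e/\eta)^d$. Once the cube and the sign of $c_i$ are fixed, $|b_i-b_j|_1\le\eta$ and $|c_i-c_j|\le\eta$, so the means meet at most $4d$ intervals. Hence there are at most $16d(4e/\eta)^d$ groups. Let $\Gamma=(k+1)^d+1$. We can choose $A$, depending only on $k$, so that the number of groups is at most $n/(4\Gamma)$.

*Step 2: remainders.* In each group fix one of the affine functions, say $z_*=b_*\cdot x+c_*$. For $i$ in this group put

$$v=z_i-z_*,\qquad R_i=(z_i)_+^k-z_i^k\,\mathbf 1_{\{z_*>0\}}.$$

Where $R_i\ne0$ we have $z_iz_*\le0$, and thus $|z_i|,|z_*|\le|v|\le2\eta$. Therefore

$$|R_i|\le(2\eta)^{k-1}|v|\,\mathbf 1_{\{|z_*|\le2\eta\}}.$$

If $|b_*|_1<1/4$, then $|z_*|>1/2$ and $R_i=0$. Otherwise some coordinate of $b_*$, say the first, has modulus at least $1/(4d)$. The set $\{|z_*|\le2\eta\}$ then meets each line in the direction $x_1$ in length at most $16d\eta$.

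Let $\bar v$ be the average of $v$ in $x_1$. By the definition of the groups, $|v|\le|\bar v|+\eta/d$ and $\|\bar v\|_2^2\le(1+d/12)(\eta/d)^2$. Integrating first in $x_1$ gives

$$\|R_i\|_2^2\le(2\eta)^{2k-2}\cdot16d\eta\cdot\frac{C\eta^2}d\le C\eta^{2k+1}=:\rho^2 .$$

*Step 3: rounding.* Consider the polytope of all $y\in[0,2/n]^N$ such that in each group

$$\sum_i(y_i-y_i^0)=0,\qquad\sum_i(y_i-y_i^0)z_i^k\equiv0 .$$

These are at most $\Gamma$ linear conditions per group. Let $y$ minimize

$$\Psi(y)=\Big\|\sum_{i=1}^N(y_i-y_i^0)g_i\Big\|_2^2-3\rho^2|y|^2$$

over the polytope.

Suppose that a group contains $2\Gamma$ indices with $0<y_i<2/n$. The directions $\xi$ that are supported on these indices and preserve the linear conditions form a space of dimension at least $\Gamma$. On this space $\sum\xi_ig_i=\pm\sum\xi_iR_i$. The Gram matrix of these $R_i$ has trace at most $2\Gamma\rho^2$, so some unit vector in the space satisfies $\|\sum\xi_ig_i\|_2^2\le2\rho^2$. Then $\Psi$ is strictly concave along $\xi$, contradicting minimality.

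Hence at most $n/2$ coordinates of $y$ lie in $(0,2/n)$. Since $\sum y_i=1$, at most $n/2$ coordinates equal $2/n$. Thus $f_n=\sum y_ig_i$ belongs to $\mathcal F_n$, and $\mathcal R(f_n)=1$. Finally, $\Psi(y)\le\Psi(y^0)\le0$ gives

$$\|f-f_n\|_2^2\le3\rho^2|y|^2\le6\rho^2/n\le Cr_n^2 .\qquad\square$$

## 3 Regularization under noisy measurements

We return to the functional (2), which has a minimizer for each $\lambda>0$ by [7, Lemma 10]. The following is our main error bound. Its proof combines the comparison argument of [7, Prop. 11] with Theorems 6 and 7.

**Theorem 8** *Let $\Omega=(0,1)^d$, $\|f\|_B\le M$ with $M>0$, and assume (1). Suppose that $\delta/M+r_n\le\tau\sqrt\lambda$ for some $\tau\ge1$. Then every minimizer of (2) satisfies, simultaneously for all $0\le m\le k$ and $1\le p\le\infty$,*

$$\|f-f^\delta_{n,\lambda}\|_{W^{m,p}}\le C\tau M\,\Phi_{m,p}(\sqrt\lambda).$$

*The constant $C$ depends only on $k$.*

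*Proof* Comparison with the network $f_n$ of Theorem 7 gives

$$J_\lambda(f^\delta_{n,\lambda})^{1/2}\le J_\lambda(f_n)^{1/2}\le\delta+Cr_nM+\sqrt\lambda M\le C\tau M\sqrt\lambda .$$

This bounds both $\|f^\delta_{n,\lambda}-f^\delta\|_2$ and $\sqrt\lambda\,\|f^\delta_{n,\lambda}\|_B$. Hence, for some $C_1=C_1(k)$,

$$\|f-f^\delta_{n,\lambda}\|_B\le C_1\tau M,\qquad\|f-f^\delta_{n,\lambda}\|_2\le C_1\tau M\sqrt\lambda .$$

Apply Theorem 6 with $\varepsilon=\sqrt\lambda$. □

To compare the scheme with arbitrary methods, define

$$e_{m,p}(\delta,M)=\inf_{\mathcal A}\ \sup\big\{\|f-\mathcal A(f^\delta)\|_{W^{m,p}}:\ \|f\|_B\le M,\ \|f-f^\delta\|_2\le\delta\big\},$$

where the infimum is over all maps $\mathcal A:L^2\to W^{m,p}$.

**Theorem 9** *For $\Omega=(0,1)^d$, $0<\delta\le M$, $0\le m\le k$ and $1\le p\le\infty$,*

$$e_{m,p}(\delta,M)\ge C^{-1}M\,\Phi_{m,p}(\delta/M).$$

*Proof* Let $\varepsilon=\delta/M$. Examples 1–3 in Sect. 4 provide a function $g$ with

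$$\|g\|_B\le C,\qquad\|g\|_2\le C\varepsilon,\qquad\|\partial_1^mg\|_p\ge C^{-1}\Phi_{m,p}(\varepsilon). \tag{16}$$

Both functions $\pm Mg/C$ are admissible for the data $f^\delta=0$. One of them has distance at least $M\|g\|_{W^{m,p}}/C$ from $\mathcal A(0)$. □

**Corollary 10** *Let $\Omega=(0,1)^d$, $\|f\|_B\le M$ and $0<\delta\le M$. Assume (1), and choose $\sqrt\lambda=\delta/M+r_n$. Then*

$$\|f-f^\delta_{n,\lambda}\|_{H^m}\le CM\Big(\frac\delta M+n^{-\frac12-\frac{2k+1}{2d}}\Big)^{1-\frac m{k+1/2}},\qquad0\le m\le k.$$

*If $n\ge(M/\delta)^{2d/(d+2k+1)}$, then for all $0\le m\le k$ and $1\le p\le\infty$,*

$$\|f-f^\delta_{n,\lambda}\|_{W^{m,p}}\le C\,e_{m,p}(\delta,M),\qquad e_{m,p}(\delta,M)\asymp M\,\Phi_{m,p}(\delta/M).$$

*All constants depend only on $k$.*

*Proof* The first bound is Theorem 8 with $p=2\in[q_m,p_m]$. The condition on $n$ means that $r_n\le\delta/M$. By (5), $\Phi_{m,p}$ is nondecreasing and $\Phi_{m,p}(2\varepsilon)\le2^{k+1}\Phi_{m,p}(\varepsilon)$. The remaining claims follow from Theorems 8 and 9. □

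For fixed $d$, the function $\Phi_{m,p}(\varepsilon)$ is comparable to $\min\{1,\varepsilon\}^\theta$. In this form the results extend to other domains.

**Corollary 11** *Theorems 6, 8 and 9 and Corollary 10 hold on every bounded Lipschitz domain $\Omega$, with constants depending on $k$ and $\Omega$.*

*Proof* Stein's extension operator [17, Ch. VI, Thm. 5] is bounded from $W^{j,r}(\Omega)$ to $W^{j,r}(\mathbb R^d)$ for all $j\ge0$ and $1\le r\le\infty$. Apply it to the functions of Lemma 1, mollify, and map a cube containing $\Omega$ affinely onto $Q$. The norms in $L^2$, $W^{k,\infty}$ and $W^{k+1,1}$ grow by bounded factors. So (13) gives Theorem 6 on $\Omega$.

A representing measure defines $f$ on this cube as well, and the affine map changes $|b|_1+|c|$ by bounded factors. Theorem 7 therefore holds on $\Omega$ with $\mathcal R(f_n)\le C(k,\Omega)\|f\|_B^2$. This suffices for the proof of Theorem 8. The functions needed in (16) are given in Example 4. □

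We add some comments on these bounds. The exponent $1-m/k$ in (3) is the natural one for the unit ball of $H^k$, but the Barron ball allows more. For $k=3$, the value used in the experiments of [7], the exponents $2/3,\ 1/3,\ 0$ for $m=1,2,3$ become $5/7,\ 3/7,\ 1/7$. In particular, the derivatives of the highest order $k$ converge too.

For $p\le p_m$, the optimal error on the $d$-dimensional cube equals the one on an interval, up to a factor depending on $k$. This range includes all the norms $H^m$. For $p>p_m$ the dimension matters until it reaches $\log(1/\varepsilon)$, where $\varepsilon=\delta/M$. From then on $e^{-2}\le h\le1$ in (14), and

$$e_{m,p}(\delta,M)\asymp M\varepsilon^{2/p}\Big(1+\frac{\log(1/\varepsilon)}p\Big)^{-(k-m-2k/p)}.$$

Convergence is thus uniform in $d$ for every finite $p$. For $p=\infty$, every method has worst-case error at least $M/C$ once $d\ge\log(M/\delta)$.

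**Remark 1** A bound for $\|f\|_B$ need not be known. With $\sqrt\lambda=\delta+r_n$, Theorem 8 applies with $\tau=1$ and $M=\max\{1,\|f\|_B\}$.

**Remark 2** For $p\ge2$, our norm dominates $(\sum_{|\alpha|\le m}\|\partial^\alpha f\|_p^p)^{1/p}$, while (16) involves a single partial derivative. The two-sided bounds therefore hold for that norm as well.

## 4 Extremal examples

We now construct the functions in (16) for $0<\varepsilon\le1$. Let

$$\psi(t)=\sum_{i=0}^{k+1}(-1)^i\binom{k+1}i\Big(t-\frac i{k+1}\Big)_+^k .$$

This is a nonzero multiple of a B-spline supported in $[0,1]$. Hence $\|\psi^{(m)}\|_{L^p(0,1)}\ge\|\psi^{(m)}\|_{L^1(0,1)}\ge C^{-1}$ for $m\le k$.

**Example 1** ($p\le q_m$: an oscillation) Let $N=\lceil\varepsilon^{-1/(k+1)}\rceil$ and

$$g(x)=N^{-k-1}\sum_{i=0}^{N-1}\psi(Nx_1-i).$$

Each term of the sum has Barron norm at most $CN^k$, so $\|g\|_B\le C$. The supports of the terms have disjoint interiors. Hence $\|g\|_2\le CN^{-k-1}\le C\varepsilon$ and $\|\partial_1^mg\|_p\ge C^{-1}N^{m-k-1}\ge C^{-1}\varepsilon^\theta$.

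**Example 2** ($q_m\le p\le p_m$: a thin layer) Let $h=\varepsilon^{2/(2k+1)}$ and $g(x)=h^k\psi(x_1/h)$. Then

$$\|g\|_B\le C,\qquad\|g\|_2\le Ch^{k+1/2}=C\varepsilon,\qquad\|\partial_1^mg\|_p\ge C^{-1}h^{k-m+1/p}=C^{-1}\varepsilon^\theta .$$

**Example 3** ($p>p_m$: one neuron at a corner) Let $\nu$, $h=\varepsilon^{2/(2k+d)}$ and $L$ be as in the proof of Theorem 6. Put $N=\max\{1,\lceil L\rceil\}\le d$ and

$$Z(x)=x_1+\frac{x_2+\dots+x_N}N,\qquad g=(\rho-Z)_+^k .$$

Since $0<Z<2$ on $Q$, we can choose $\rho\in(0,3]$ such that $\|g\|_2=\varepsilon$. Then $\|g\|_B\le5^k$.

The volume of $\{Z<\rho\}$ is at most $\rho^NN^{N-1}/N!\le(e\rho)^N$. Thus $\varepsilon^2\le(e\rho)^{2k+N}$. If $N=d$, this gives $e\rho\ge h$. If $N<d$, then $N\ge\log(1/\varepsilon)$ and $e\rho\ge e^{-2}$. In both cases $\rho\ge e^{-3}h$. For $p=\infty$, (16) now follows from $\|\partial_1^mg\|_\infty\ge\rho^\nu$.

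Let $p<\infty$ and $0<\tau<1$. On $\{Z<\rho\}$ we have both $\rho-\tau Z\ge\rho-Z$ and $\rho-\tau Z\ge(1-\tau)\rho$. Since $\nu p>2k$, dilation of the first $N$ variables by $\tau$ gives

$$\int_Q(\rho-Z)_+^{\nu p}\ge\tau^N\int_Q(\rho-\tau Z)_+^{\nu p}\ge\tau^N\big((1-\tau)\rho\big)^{\nu p-2k}\varepsilon^2 .$$

Choose $\tau=N/(N+p)$, so that $\tau^{N/p}\ge e^{-1}$. By (14) and $N\le L+1$,

$$\|\partial_1^mg\|_p\ge e^{-1}\varepsilon^{2/p}\Big(\frac\rho{1+N/p}\Big)^\gamma\ge C^{-1}\Phi_{m,p}(\varepsilon).$$

**Example 4** (general domains) Here constants may depend on $\Omega$. Fix $x_0$ and $l>0$ with $x_0+l\overline Q\subset\Omega$. The functions of Examples 1 and 2 depend only on $x_1$ and vanish for $x_1\notin[0,1]$. As $\Omega$ is bounded, $g((x-x_0)/l)$ satisfies (16) on $\Omega$ for $p\le p_m$.

For $p>p_m$ we use a rescaled bump, as in [8]. Take a nonzero function $\zeta\in C_c^\infty(1,2)$ and put

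$$F(t)=\int_1^2\zeta(s)s^{d-1}\cos(st)\,ds,\qquad\varphi(x)=\int_{|\omega|=1}F(\omega\cdot x)\,d\omega=\int_{\mathbb R^d}\zeta(|\xi|)\cos(\xi\cdot x)\,d\xi .$$

Both are Schwartz functions. Let $h=\varepsilon^{2/(2k+d)}$ and $g(x)=h^k\varphi((x-x_0)/h)$. Taylor's formula gives

$$g(x)=\frac1{k!}\int_{|\omega|=1}\int_{\mathbb R}F^{(k+1)}(s)\big(\omega\cdot(x-x_0)-hs\big)_+^k\,ds\,d\omega .$$

Hence $\|g\|_B\le C\int|F^{(k+1)}(s)|(1+|s|)^k\,ds\le C$. Moreover, $\|g\|_2\le Ch^{k+d/2}=C\varepsilon$. The function $\partial_1^m\varphi$ is real analytic and not identically zero. Therefore

$$\|\partial_1^mg\|_p\ge h^{k-m+d/p}\|\partial_1^m\varphi\|_{L^p(lQ)}\ge C^{-1}\varepsilon^\theta .$$

## 5 Concluding remarks

On the unit cube, the scheme (2) with one value of $\lambda$ is optimal in every norm $W^{m,p}$, $m\le k$, up to a factor depending only on $k$. A width of $\lceil(M/\delta)^2\rceil$ suffices in every dimension.

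The authors of [7] ask whether similar convergence holds in the Barron norm itself. In the worst-case sense it does not. Theorem 9 gives $e_{k,\infty}(\delta,M)\ge M/C$ for all $0<\delta\le M$, and the Barron norm dominates the $W^{k,\infty}$ norm up to a constant.

As in [7], our bounds concern global minimizers of (2), and we do not address the cost of computing them. We also do not claim that the width in Corollary 10 is minimal when only one derivative order $m\ge1$ is of interest. Finally, Lemma 2 uses the product structure of the cube, and we leave open which other families of domains admit constants independent of the dimension.
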